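# Sharp bounds on survival over all interventions that share an intervention treatment distribution, and an entropy threshold for long follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized g-formula gives the probability of survival when treatment is drawn at random from an intervention treatment distribution. Such distributions are often meant to describe real programs, such as counseling, in which those who respond may differ in prognosis from those who do not. In this paper, we determine what an unconfounded longitudinal study reveals about a program when only the program's treatment distribution is known. We characterize all attainable laws of treatment, covariates and survival. Sharp bounds on survival follow from an iterated conditional quantile algorithm, whereas iterating the known point treatment bounds is invalid. A second representation connects the bounds to the usual doubly robust estimating function. For multiplicative shifts achieved by counseling, we give sharp bounds and show that the sign of the effect of a small shift is not identified, apart from degenerate cases. For Markov processes, we find the exact exponential rate of the upper bound and a threshold: the bound stays away from zero at every length of follow-up when the entropy of the strategy outweighs the hazard.

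**Keywords:** Causal inference, Generalized g-formula, Mixing problem, Partial identification, Stochastic treatment strategies

## 1. Introduction

Observational studies are often used to predict survival under a policy that would change how treatment is used. Robins (1986) [1] showed that, without unmeasured confounding, the g-formula identifies survival under any strategy that assigns treatment using the measured past and an independent randomizer. The strategy enters the formula only through its *intervention treatment distribution*, the conditional distribution of treatment given the measured past.

Much recent work chooses this distribution to resemble a realistic change in practice. Kennedy (2019) [2] multiplied the odds of treatment by a constant. Wen, Marcus and Young (2023) [3] multiplied the probability of not initiating pre-exposure prophylaxis (PrEP) by a constant $\delta$. They observed that the second distribution could be read as describing how successful an offer of counseling is, and that this reading needs further assumptions of the kind studied by Richardson and Robins (2013) [4] and Young et al. (2014) [5]. The difficulty is that counseling need not persuade a random sample. Two programs can produce the same treatment distribution at every time and history, reach different people, and lead to different survival.

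For a single binary treatment, this is the *mixing problem* of Manski (1997) [6], who gave sharp bounds when the proportion treated is known. In longitudinal settings, Shahn (2026) [7] used a backward recursion to bound the value of an oracle strategy, whose treatment distribution is not prescribed. Levis et al. (2024) [8] compared point treatment policies that share a treatment distribution. Their policies depend on counterfactual outcomes only through covariates and the natural value of treatment, so all have the same mean outcome when the study is unconfounded. Longitudinal sensitivity analyses such as that of Tan (2023) [9] allow selection in the observational study, while here it occurs under the intervention. To our knowledge, the longitudinal problem with a prescribed treatment distribution has not been considered.

In this paper, we solve that problem for any number of time points, with covariates that may be affected by past treatment. We characterize every law that a program can produce and derive sharp bounds on survival, with or without a limit on the strength of selection. We then specialize to counseling programs for treatment initiation. Finally, we describe the behavior of the bounds as follow-up lengthens.

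## 2. Observed data structure

Let $O=(L_0,A_0,Y_1,L_1,A_1,\ldots,Y_J,L_J)$, where $L_j$ denotes covariates, $A_j$ treatment and $Y_j$ survival to interval $j$, with $Y_0=1$. The final covariate $L_J$ may be a constant. All variables take finitely many values and there is no censoring.

Set $X_j=L_j$ for survivors and $X_j=\dagger$ at failure. The history at $j$ is $H_j=(X_0,A_0,\ldots,A_{j-1},X_j)$. A history $h$ is *terminal* if $x_j=\dagger$ or $j=J$, and then $y(h)\in\{0,1\}$ indicates survival. We write $h_k$ for the part of $h$ through $x_k$, and $hax$ for $h$ followed by treatment $a$ and state $x$. Only histories with positive probability in the observational study are considered.

For nonterminal $h$, let $f(a\mid h)=\Pr(A_j=a\mid H_j=h)$ be the observed treatment process. Let $p(x\mid h,a)=\Pr(X_{j+1}=x\mid H_j=h,A_j=a)$, and let $p(x_0)$ be the baseline distribution.

## 3. Implementations of an intervention treatment distribution

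Fix an intervention treatment distribution $q(a\mid h)$ such that $q(a\mid h)>0$ implies $f(a\mid h)>0$. It may be any function of the observed treatment process. Define

$$
\rho(h)=p(x_0)\prod_{k<j}p(x_{k+1}\mid h_k,a_k),\qquad \gamma(h)=\prod_{k<j}q(a_k\mid h_k).
$$

We call $h$ *reachable* if $\gamma(h)>0$. The generalized g-formula is $\psi^g=\sum_{h\text{ terminal}}y(h)\rho(h)\gamma(h)$.

Let $X_k^{\bar a_{k-1}}$ be the counterfactual state under the treatment sequence $\bar a_{k-1}$, and let $U$ collect all of an individual's counterfactual states. For a history $h$ at $j$, let $C_h$ be the event that $X_k^{\bar a_{k-1}}=x_k$ for all $k\le j$. We assume consistency and sequential exchangeability in the observational study, jointly for counterfactual covariates and survival. These give [1]

$$
\Pr(C_h)=\rho(h)\quad\text{for all }h. \tag{1}
$$

An *implementation* of $q$ is a random treatment sequence $\bar A^+$ in the same population, with resulting states $X_j^+=X_j^{\bar A^+_{j-1}}$ and histories $H_j^+$, such that

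$$
\Pr(A_j^+=a\mid H_j^+=h)=q(a\mid h)\quad\text{whenever }\Pr(H_j^+=h)>0 .
$$

An implementation therefore acts only through treatment. Uptake may depend on unmeasured characteristics, and hence on $U$. Drawing treatment from $q$ with an independent randomizer is one implementation, and it has survival probability $\psi^g$.

We describe the law of a trajectory by $R(h)=\Pr(H_j^+=h)$. A law is *attainable* if it arises from an implementation in some population that satisfies our assumptions and has the given observed data law. Bounds are *sharp* if they are the extreme values over attainable laws.

## 4. Identification of the set of attainable laws

**Theorem 1.** *A function $R$ is an attainable law if and only if, for all histories and treatments,*

$$
R(x_0)=p(x_0),\qquad \sum_xR(hax)=q(a\mid h)R(h),\qquad 0\le R(h)\le\rho(h). \tag{2}
$$

*Every such $R$ is attained in a population whose observed treatment is sequentially randomized.*

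The proof is in Appendix A. The last constraint holds because only individuals in $C_h$ can experience $h$. The theorem states that nothing else restricts the program, even if the data come from a sequentially randomized trial.

Let $\mathrm{Ent}(h)=-\sum_aq(a\mid h)\log q(a\mid h)$ be the entropy of the strategy at $h$.

**Corollary 1.1.** *(a) Every attainable $R$ satisfies*

$$
\sum_{h\text{ terminal}}R(h)\log\frac{R(h)}{\rho(h)\gamma(h)}\le\sum_{h\text{ nonterminal}}R(h)\,\mathrm{Ent}(h).
$$

*(b) Suppose $0<p(\dagger\mid h,a)<1$ throughout. Then all attainable laws give the same survival probability if and only if $q(\cdot\mid h)$ is degenerate at every reachable history.*

Thus the Kullback–Leibler divergence from the g-formula law is at most the expected total entropy of the strategy. A related entropy constraint appears in repeated games in which one player knows future states [10].

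## 5. Sharp bounds on survival

The constraints (2) are linear, so the attainable survival probabilities form a closed interval $[\underline\psi,\overline\psi]$ containing $\psi^g$.

### 5.1. Point treatment

For $J=1$, let $m(a,l)=E(Y_1\mid A_0=a,L_0=l)$. Theorem 1 gives

$$
\underline\psi=E\sum_a\{q(a\mid L_0)+m(a,L_0)-1\}^+,\qquad
\overline\psi=E\sum_a\min\{q(a\mid L_0),m(a,L_0)\}, \tag{3}
$$

where $z^+=\max(z,0)$. For binary treatment these are Manski's bounds [6]. One might try to apply (3) interval by interval, but the result is not valid.

**Example 1.** Suppose there are no covariates, $q(1\mid h)=0.1$, and survival through each interval has probability $0.8$ under either treatment. The bounds (3) are $[0.7,0.9]$. For $J=2$, multiplying them gives $[0.49,0.81]$, whereas (2) gives $[0.47,0.82]$. Section 7 shows that the discrepancy becomes large with longer follow-up.

The reason is that selection accumulates. After one random assignment, those who follow a treatment sequence are only a fraction of those who could have followed it. That fraction may already be selected on all later outcomes.

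### 5.2. Time-varying treatments

The iterated conditional expectation algorithm for $\psi^g$ carries one number backward from each history. For the bounds we carry a function of the selected fraction. A similar device is used in dynamic programming for conditional value-at-risk [11].

Let $V$ be an independent uniform variable on $(0,1)$. The *decreasing quantile function* of a variable $Z$ is the nonincreasing function $G$ for which $G(V)$ has the law of $Z$. The *increasing quantile function* is defined in the same way, with $G$ nondecreasing.

**Algorithm 1 (iterated conditional quantiles).**

1. For terminal $h$, set $t_h(u)=y(h)$ for $0<u<1$.
2. Recursively from $j=J-1,\ldots,0$, for each nonterminal $h$ at $j$:
   - A. For each $a$ with $q(a\mid h)>0$, let $G_{ha}$ be the decreasing quantile function of $t_{haX}(V)$, where $X\sim p(\cdot\mid h,a)$.
   - B. Set
$$
t_h(u)=\sum_a q(a\mid h)\,G_{ha}\{q(a\mid h)u\}. \tag{4}
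$$
3. Return $E\{t_{X_0}(V)\}$.

**Theorem 2.** *Algorithm 1 returns $\overline\psi$. With increasing quantile functions in step A, it returns $\underline\psi$.*

The proof is in Appendix B. Each $t_h$ is a step function, so the calculation is finite and exact. The factor $q(a\mid h)$ inside the argument of (4) confines attention to one tail, and it has no effect when $q$ is degenerate.

### 5.3. Limiting the strength of selection

The ratio $R(h)/\rho(h)$ equals $\Pr(\bar A^+_{j-1}=\bar a_{j-1}\mid C_h)$. Under independent randomization it is $\gamma(h)$. In the spirit of the marginal sensitivity model [12], fix $\Gamma\in[1,\infty]$ and require

$$
\underline c(h)\le \frac{R(h)}{\rho(h)}\le\overline c(h),\qquad
\underline c(h)=\frac{\gamma(h)}{\Gamma},\quad \overline c(h)=\min\{1,\Gamma\gamma(h)\}. \tag{5}
$$

With the convention $\infty\cdot0=0$, the choice $\Gamma=\infty$ adds no restriction.

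For any real function $Q(h,a)$, set $T(h)=\sum_aq(a\mid h)Q(h,a)$ at nonterminal histories and $T(h)=y(h)$ at terminal ones. Write $T_j=T(H_j)$, $Q_j=Q(H_j,A_j)$ and $z^-=(-z)^+$.

**Theorem 3.** *Under (5), the sharp upper bound on survival is*

$$
\min_Q\;E\left[T_0+\sum_{j=1}^JY_{j-1}\,
\frac{\overline c(H_j)(T_j-Q_{j-1})^+-\underline c(H_j)(T_j-Q_{j-1})^-}{\prod_{k<j}f(A_k\mid H_k)}\right], \tag{6}
$$

*where the expectation is under the observed data law. The sharp lower bound is obtained by interchanging $\overline c$ and $\underline c$ and maximizing over $Q$.*

The proof is in Appendix C. At $\Gamma=1$, the integrand is the augmented inverse probability weighted estimating function for a known $q$, as in Theorem 2 of [3]. Allowing selection amounts to weighting its positive and negative residuals differently.

Every choice of $Q$ in (6) gives a valid bound, a property familiar from sensitivity analysis for unmeasured confounding [9, 13]. For fixed $q$ and $Q$, the expectation is a sum of g-formulas for known functions of the history, so existing doubly robust estimators [14] apply to it.

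## 6. Multiplicative shift interventions achieved by counseling

Now let $A_j$ indicate initiation by $j$, so that treatment remains at 1 once started. Call a history *untreated* if all its treatments are 0. For nonterminal untreated $h$ at $j$, write

$$
\pi(h)=f(1\mid h),\qquad m(h)=E(Y_J\mid H_j=h,A_j=1),\qquad \epsilon(h)=(1-\delta)l_j^*,
$$

where $l_j^*$ indicates eligibility and $\delta\in[0,1]$. Assume $0<\pi(h)<1$. The multiplicative shift of [3] is $q(0\mid h)=\{1-\epsilon(h)\}\{1-\pi(h)\}$.

Some implementations of this distribution deter people who would have initiated on their own. We exclude these as follows. Let $B_j$ indicate that counseling at $j$ would persuade the individual. Let $W_0,W_1,\ldots$ be independent uniform variables, independent of $(U,\bar B)$. In a *counseling program*, an untreated survivor initiates at $j$ if $W_j\le\pi(H_j^+)$ or $B_j=1$, and

$$
\Pr(B_j=1\mid H_j^+=h)=\epsilon(h).
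$$

The dependence between $\bar B$ and $U$ is otherwise unrestricted. Such a program implements the multiplicative shift, never delays initiation, and leaves spontaneous initiation unconfounded.

**Theorem 4.** *The sharp upper bound over counseling programs is obtained by running Algorithm 1 on untreated histories with (4) replaced by*

$$
t_h(u)=\pi\,b_h(u)+(1-\pi)\big[\epsilon\,b_h(\epsilon u)+(1-\epsilon)\,G_{h0}\{(1-\epsilon)u\}\big]. \tag{7}
$$

*Here $\pi=\pi(h)$, $\epsilon=\epsilon(h)$ and $b_h(u)=I\{u<m(h)\}$, and terms with zero coefficient are omitted. The sharp lower bound uses $b_h(u)=I\{u>1-m(h)\}$ and increasing quantile functions. All intermediate values are attainable.*

Let $N=\sum_{j<J}Y_jL_j^*(1-A_j)$ count the eligible visits at which an individual remains untreated in the observational study.

**Corollary 4.1.** *Every counseling program changes survival from $E(Y_J)$ by at most $(1-\delta)E(N)$. Suppose $m(h)$ and $p(\dagger\mid h,0)$ lie in $(0,1)$ for all nonterminal untreated $h$. Then the sharp upper bound is*

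$$
E(Y_J)+(1-\delta)E(N)\qquad\text{whenever }\;1-\delta\le\min_h\min\{m(h),\,p(\dagger\mid h,0)\},
$$

*and the sharp lower bound is $E(Y_J)-(1-\delta)E(N)+O\{(1-\delta)^2\}$ as $\delta\uparrow1$.*

Both results are proved in Appendix D. To first order in $1-\delta$, the range of possible effects depends only on the expected number of counseling opportunities. It does not involve the effectiveness of treatment. Small shifts are attractive because their weights are stable [3], but for sufficiently small shifts the data cannot determine whether a program with that uptake would help or harm.

**Example 2.** Let $J=1$, with everyone eligible and no other covariates. Let survival have probability $m$ with treatment and $s$ without. The g-formula effect is $(1-\pi)(1-\delta)(m-s)$. By Theorem 4, the smallest effect of a counseling program is

$$
(1-\pi)\{(m-\delta)^+-\min(1-\delta,s)\}.
$$

This is positive if and only if $\delta<m-s$. If treatment raises survival from $0.90$ to $0.98$, benefit is guaranteed only when counseling persuades more than 92% of those who would not have initiated.

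## 7. Bounds under long follow-up

We return to general implementations and write $\underline\psi_J,\overline\psi_J$ for the bounds at horizon $J$. Suppose that $q(a\mid h)=q(a\mid l_j)$ and $p(\cdot\mid h,a)=p(\cdot\mid l_j,a)$, with the same finite covariate space and the same functions at all times. The covariate may include the previous treatment. Below, only treatments with $q(a\mid l)>0$ are considered.

We make two assumptions. First, the one-interval survival probability $s(l,a)=1-p(\dagger\mid l,a)$ lies in $(0,1)$. Second, the matrix $\sum_aq(a\mid l)p(l'\mid l,a)$ is irreducible. This setting describes treatments that can be stopped and restarted.

For a real function $v$ of the covariate, define

$$
\ell_v(l,a)=\log\frac{\sum_{l'}p(l'\mid l,a)e^{v(l')}}{q(a\mid l)},
$$

where the sum excludes $\dagger$. Set

$$
F_0v(l)=\sum_aq(a\mid l)\ell_v(l,a),\qquad
F_\theta v(l)=\frac1\theta\log\sum_aq(a\mid l)e^{\theta\ell_v(l,a)}\quad(0<\theta\le1).
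$$

**Theorem 5.** *For each $\theta\in[0,1]$ there is a unique number $\kappa(\theta)$ for which $F_\theta v=v+\kappa(\theta)$ has a solution, and $\kappa$ is continuous. Moreover:*

*(a) $\displaystyle\lim_{J\to\infty}J^{-1}\log\overline\psi_J=\min_{0\le\theta\le1}\theta\kappa(\theta)$.*

*(b) If $\kappa(0)>0$, then $\inf_J\overline\psi_J>0$. If $\kappa(0)<0$, then $\overline\psi_J\to0$ exponentially fast.*

*(c) If $q(a\mid l)\le\bar q<1$ and $1-s(l,a)\ge\eta$ throughout, then $\underline\psi_J=0$ as soon as $\bar q^{\,J}\le\eta$.*

The proof is in Appendix E, where we also show that $\kappa(0)$ lies between the smallest and largest values over $l$ of

$$
\mathrm{Ent}(l)-\sum_aq(a\mid l)\{-\log s(l,a)\}. \tag{8}
$$

This is the entropy of the strategy minus the mean cumulative hazard over one interval. Under our assumptions $\psi^g$ always tends to zero exponentially. If entropy exceeds hazard at every covariate level, the same data and the same $q$ are nevertheless compatible with survival that is bounded away from zero at all horizons.

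**Corollary 5.1.** *Without covariates, let $S_k$ be the random walk with $S_0=0$ and independent steps $\log\{s(A)/q(A)\}$, $A\sim q$. Then*

$$
\overline\psi_J=E\exp\Big(\min_{0\le k\le J}S_k\Big),\qquad
J\,\overline\psi_J=\sum_{k=1}^JM_k\,\overline\psi_{J-k},
$$

*where $\overline\psi_0=1$ and $M_k=\sum_{\bar a_{k-1}}\min\{\prod_{i<k}q(a_i),\prod_{i<k}s(a_i)\}$.*

Here $M_k$ is the upper bound (3) when a sequence of $k$ treatments is regarded as a single treatment.

**Example 1, continued.** The entropy is $0.325$ and the cumulative hazard is $0.223$ per interval. Since

$$
0.9(9/8)^{2/3}+0.1\cdot8^{-2/3}<1,
$$

the process $e^{-2S_k/3}$ is a supermartingale. The maximal inequality gives $\Pr(\inf_kS_k\le-t)\le e^{-2t/3}$ for $t>0$, and hence $\overline\psi_J\ge2/5$ for every $J$. In comparison, the g-formula gives $0.8^J$ and iterating (3) gives the supposed upper bound $0.9^J$.

## 8. Discussion

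We have determined the range of survival probabilities compatible with an unconfounded study and a given intervention treatment distribution. These results leave intact the meaning of the generalized g-formula as the effect of randomized assignment. They measure how much its use as a prediction for a real program relies on uptake under that program also being unconfounded. Theorem 3 allows this assumption to be relaxed by degrees.

The extreme laws use heterogeneity in individual treatment effects, which the observed data do not rule out. Substantive knowledge can narrow the bounds. For instance, if earlier initiation harms no one, then no counseling program can reduce survival. We have not derived sharp bounds under such restrictions. We have also not addressed inference when $q$ is estimated, or whether $\overline\psi_J\to0$ in the boundary case $\kappa(0)=0$.

## Appendix A. Proofs of Theorem 1 and Corollary 1.1

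*Necessity.* The first two constraints in (2) follow from the definition of an implementation. The third follows from $\{H_j^+=h\}\subseteq C_h$ and (1). No probability leaves the observed support, because $q>0$ implies $f>0$ and $\sum_x\Pr(C_{hax})=\Pr(C_h)$.

*Sufficiency.* A function $R$ satisfying (2) defines a trajectory law with treatment distribution $q$. Draw a trajectory $(X_0^+,A_0^+,X_1^+,\ldots)$ from it. Given this trajectory, define a next state $U(h,a)$ for every nonterminal $h$ and every $a$ with $f(a\mid h)>0$, as follows. If the trajectory passes through $(h,a)$, use its next state. Otherwise draw $U(h,a)$, independently of all other draws, from

$$
r(x\mid h,a)=\frac{\rho(hax)-R(hax)}{\rho(h)-q(a\mid h)R(h)}.
$$

By (2), the numerators are nonnegative and sum to the denominator. If the denominator is zero, use $p(\cdot\mid h,a)$ instead.

Generate the counterfactual states under any treatment sequence by starting at $X_0^+$ and applying $U$ repeatedly. Treatments outside the observed support can be assigned the next state $\dagger$. By construction, the drawn trajectory is the counterfactual trajectory under $\bar A^+$.

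We verify (1) by induction. It holds at baseline. Suppose it holds at $h$, and let $D$ be the event that the drawn trajectory passes through $(h,a)$. Then $D\subseteq C_h$ and $\Pr(D)=q(a\mid h)R(h)$. The event $C_h$ depends only on $X_0^+$ and on entries of $U$ at earlier histories. Hence $U(h,a)$ has law $r(\cdot\mid h,a)$ on $C_h\setminus D$, and

$$
\Pr(C_{hax})=R(hax)+\{\rho(h)-q(a\mid h)R(h)\}\,r(x\mid h,a)=\rho(hax).
$$

Finally, generate the observational study by setting $X_0=X_0^+$, drawing $A_j\sim f(\cdot\mid H_j)$ with fresh randomizers, and setting $X_{j+1}=U(H_j,A_j)$. This study is sequentially randomized. It has $\Pr(H_j=h)=\rho(h)\prod_{k<j}f(a_k\mid h_k)$, which is the given observed law. ∎

*Corollary 1.1(a).* Since $R\le\rho$, the left side is at most $-\sum_{h\text{ terminal}}R(h)\log\gamma(h)$. Expand $\log\gamma$ as a sum over time. A trajectory passes through $(h,a)$ with probability $R(h)q(a\mid h)$, so this expression equals the right side.

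*Corollary 1.1(b).* If $q$ is degenerate at reachable histories, induction in (2) forces $R=\rho\gamma$. Otherwise, since survival is always possible, there is a pair $(h,a)$ at time $J-1$ with $0<\gamma(h)q(a\mid h)<1$. At all its extensions, the law $R=\rho\gamma$ satisfies $0<R<\rho$. A small amount of probability can therefore be moved in either direction between a surviving extension and $ha\dagger$ without violating (2). ∎

## Appendix B. Proof of Theorem 2

For $z\in[0,1]$, impose $R(h)=z\rho(h)$ and the constraints (2) on the extensions of $h$. Let $\rho(h)\Phi_h(z)$ be the largest possible total of $yR$ over terminal histories that extend or equal $h$. Then $\overline\psi=E\{\Phi_{X_0}(1)\}$, and $\Phi_h(z)=y(h)z$ for terminal $h$.

Once the values $R(hax)$ are fixed, the constraints on their separate continuations do not interact. Thus $\Phi_h(z)=\sum_a\Phi_{ha}\{q(a\mid h)z\}$, where

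$$
\Phi_{ha}(z)=\max\Big\{\sum_xp(x\mid h,a)\Phi_{hax}(z_x):\ 0\le z_x\le1,\ \sum_xp(x\mid h,a)z_x=z\Big\}. \tag{9}
$$

We show by backward induction that $t_h$ is nonincreasing and $\Phi_h(z)=\int_0^zt_h(u)\,du$. Both statements hold at terminal histories. Suppose they hold at every $hax$.

Consider the maximum of $E\{t_{haX}(V)I_D\}$ over events $D$ of probability $z$ determined by $(X,V)$. Among events with $\Pr(D\mid X=x)=z_x$, the best is $\{V<z_X\}$, because each $t_{hax}$ is nonincreasing. The maximum therefore equals (9). It is also attained by selecting the largest values of $t_{haX}(V)$, splitting ties with $V$. Hence $\Phi_{ha}(z)=\int_0^zG_{ha}(u)\,du$, and

$$
\Phi_h(z)=\sum_a\int_0^{q(a\mid h)z}G_{ha}(u)\,du=\int_0^zt_h(u)\,du .
$$

By (4), $t_h$ is nonincreasing, which completes the induction. For the lower bound, replace maxima by minima and nonincreasing functions by nondecreasing ones. ∎

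## Appendix C. Proof of Theorem 3

Condition (5) restricts only $R$. By Theorem 1, the upper bound is the value of the linear program that maximizes $\sum_{h\text{ terminal}}y(h)R(h)$ subject to the equalities in (2) and $\underline c\rho\le R\le\overline c\rho$. The program is bounded, and $R=\rho\gamma$ is feasible.

Hold $R(x_0)=p(x_0)$ fixed and attach a multiplier $Q(h,a)$ to each remaining equality. The Lagrangian is

$$
\sum_{h\text{ terminal}}y(h)R(h)+\sum_{h,a}Q(h,a)\Big\{q(a\mid h)R(h)-\sum_xR(hax)\Big\}
=E(T_0)+\sum_{h,a,x}R(hax)\Delta(hax),
$$

where $\Delta(hax)=T(hax)-Q(h,a)$. Its maximum over $\underline c\rho\le R\le\overline c\rho$ is

$$
E(T_0)+\sum_{h,a,x}\rho(hax)\{\overline c(hax)\Delta(hax)^+-\underline c(hax)\Delta(hax)^-\}.
$$

This is the expectation in (6), because $\rho(h)=\Pr(H_j=h)/\prod_{k<j}f(a_k\mid h_k)$. By linear programming duality, its minimum over $Q$ is attained and equals the value of the program. Minimizing the Lagrangian over $R$ and then maximizing over $Q$ gives the lower bound. ∎

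## Appendix D. Proofs of Theorem 4 and Corollary 4.1

All histories in this appendix are untreated. Define

$$
D_h=C_h\cap\{B_0=\cdots=B_{j-1}=0\},\qquad R^0(h)=\Pr(D_h),\qquad \sigma(h)=\prod_{k<j}\{1-\pi(h_k)\}.
$$

We have $\{H_j^+=h\}=D_h\cap\{W_k>\pi(h_k)\text{ for all }k<j\}$. By independence, the condition on $B_j$ is therefore $\Pr(D_h,B_j=1)=\epsilon(h)R^0(h)$. It follows that

$$
R^0(x_0)=p(x_0),\qquad\sum_xR^0(h0x)=\{1-\epsilon(h)\}R^0(h),\qquad0\le R^0\le\rho. \tag{10}
$$

*Validity.* Let $Y^{(j)}$ indicate survival to $J$ under initiation at $j$. By (1), $\Pr(C_h,Y^{(j)}=1)=\rho(h)m(h)$. Suppressing the argument $h$, survival under the program is

$$
\sum_{\text{nonterminal}}\sigma\big\{\pi\Pr(D_h,Y^{(j)}=1)+(1-\pi)\Pr(D_h,B_j=1,Y^{(j)}=1)\big\}+\sum_{\text{terminal}}\sigma yR^0 .
$$

Put $\beta_h(z)=\int_0^zb_h(u)\,du$. This is $\min(z,m)$ for the upper bound and $(z+m-1)^+$ for the lower bound. A subevent of $C_h$ with probability $z\rho$ meets $\{Y^{(j)}=1\}$ with probability between $\rho(z+m-1)^+$ and $\rho\min(z,m)$. With $z_h=R^0(h)/\rho(h)$, survival is therefore bounded above or below, respectively, by

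$$
\sum_{\text{nonterminal}}\sigma\rho\{\pi\beta_h(z_h)+(1-\pi)\beta_h(\epsilon z_h)\}+\sum_{\text{terminal}}\sigma yR^0. \tag{11}
$$

*Attainment.* Let $R^0$ satisfy (10). Apply the construction of Appendix A to the process in which treatment has probability $\epsilon(h)$ and ends the trajectory. Set $B_j=1$ exactly when the drawn trajectory receives treatment at $j$. This gives untreated counterfactuals with $\Pr(C_h)=\rho(h)$, $\Pr(D_h)=R^0(h)$ and $\Pr(D_h,B_j=1)=\epsilon(h)R^0(h)$.

For fixed $j$ the events $C_h$ are disjoint, and

$$
D_h\cap\{B_j=1\}\subseteq D_h\subseteq C_h .
$$

Using additional randomization, assign $Y^{(j)}=1$ to a subevent of $C_h$ with probability $\rho(h)m(h)$. Fill the nested events from the inside for the upper bound and from the outside for the lower bound. Then draw the remaining counterfactual states under initiation at $j$ from their observed law given $H_j=h$, $A_j=1$ and $Y_J=Y^{(j)}$.

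These assignments concern different counterfactuals for different $j$, so they can be made simultaneously. Now (1) holds and survival equals (11). The observational study is generated as in Appendix A.

*Optimization.* Optimizing (11) subject to (10) gives the recursion

$$
\Phi_h(z)=\pi\beta_h(z)+(1-\pi)\big[\beta_h(\epsilon z)+\Phi_{h0}\{(1-\epsilon)z\}\big],
$$

with $\Phi_{h0}$ as in (9). The induction of Appendix B yields (7). Mixing two laws of $(U,\bar B)$ preserves all the requirements, which are linear, and gives the intermediate values. ∎

*Corollary 4.1.* Compare the program with no program, using the same $U$ and $\bar W$. The trajectories differ only if $B_j=1$ and $W_j>\pi$ at some untreated history that is reached. This event has probability

$$
\sum_{\text{nonterminal}}\sigma(1-\pi)\epsilon R^0\le\sum_{\text{nonterminal}}\sigma(1-\pi)\epsilon\rho=(1-\delta)E(N), \tag{12}
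$$

which proves the first claim.

For the upper bound, take $R^0=\rho$ at all surviving histories and $R^0(h0\dagger)=\rho(h)\{p(\dagger\mid h,0)-\epsilon(h)\}$. Under the stated condition on $\delta$, this satisfies (10), and $\beta_h(\epsilon)=\epsilon$. Thus (11) equals $E(Y_J)+(1-\delta)E(N)$.

For the lower bound, define $e=\rho-R^0$ recursively. Set $e=0$ at baseline and at failures. Divide $e(h)+\epsilon(h)R^0(h)$ among the surviving extensions $h0x$ in proportion to $p(x\mid h,0)$. Then $e=O(1-\delta)$. For $\delta$ near 1, (10) holds, $\rho\beta_h(z_h)=\rho m-e$ and $\beta_h(\epsilon z_h)=0$. Thus (11) equals

$$
E(Y_J)-\sum_{\text{nonterminal}}\sigma\pi e-\sum_{\text{terminal}}\sigma e .
$$

Summing the identity

$$
\sum_x\sigma(h0x)e(h0x)-\sigma e=-\sigma\pi e+\sigma(1-\pi)\epsilon R^0
$$

over nonterminal $h$ shows that the two subtracted sums add up to the left side of (12). That quantity is $(1-\delta)E(N)+O\{(1-\delta)^2\}$. Together with the first claim, this proves the expansion. ∎

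## Appendix E. Proofs of Theorem 5 and Corollary 5.1

*Step 1: the eigenvalue.* Existence is an instance of nonlinear Perron–Frobenius theory [15]. We give a direct argument because we also need continuity in $\theta$.

The map $F_\theta$ is monotone and commutes with adding constants, so it is nonexpansive in the supremum norm. It is jointly continuous in $(\theta,v)$, and $F_\theta\ge F_0$ by Jensen's inequality.

For $\lambda\in[1/2,1)$, let $u$ be the fixed point of the contraction $u\mapsto F_\theta(\lambda u)$. With $v=u-\min u$ and $k=(1-\lambda)\min u$, we have $F_\theta(\lambda v)=v+k$. Evaluating at a minimizer and a maximizer of $v$ gives

$$
\min_lF_\theta0(l)\le k\le\max_lF_\theta0(l). \tag{13}
$$

If $q(a\mid l)p(l'\mid l,a)>0$, then $v\ge0$ implies

$$
v(l)+k\ge F_0(\lambda v)(l)\ge \tfrac12\,q(a\mid l)v(l')-K
$$

for a constant $K$ depending only on $p$ and $q$. Following such transitions from a minimizer of $v$, irreducibility bounds $v$ uniformly in $\lambda$ and $\theta$. A subsequential limit as $\lambda\uparrow1$ solves $F_\theta v=v+\kappa$ with $\min v=0$. At $\theta=0$, (13) gives the claim about (8).

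Suppose $(v,\kappa)$ and $(v',\kappa')$ are two solutions. Monotonicity at a maximizer of $v-v'$ gives $\kappa\le\kappa'$, so $\kappa=\kappa'$ by symmetry. Since $F_\theta v(l)$ is strictly increasing in $v(l')$ for each possible successor $l'$, every successor of a maximizer is also a maximizer. Hence $v-v'$ is constant. Uniqueness and the uniform bound imply that the normalized solution $(v,\kappa)$ is continuous in $\theta$.

*Step 2: upper bound on $\overline\psi_J$.* Fix $\theta\in(0,1]$, the corresponding $(v,\kappa)$ and an attainable $R$. With $0^0=1$, let

$$
Z_j=\sum_hR(h)^{1-\theta}\rho(h)^\theta e^{\theta v(l_j)},
$$

summing over reachable surviving histories at $j$. Hölder's inequality and (2) give

$$
\sum_{l'}R(hal')^{1-\theta}\{\rho(hal')e^{v(l')}\}^\theta
\le R(h)^{1-\theta}\rho(h)^\theta\,q(a\mid l_j)\,e^{\theta\ell_v(l_j,a)}.
$$

Summing over $a$ and $h$ yields $Z_{j+1}\le e^{\theta\kappa}Z_j$. Survival is at most $Z_J$, since $R\le\rho$ and $v\ge0$. Therefore

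$$
\overline\psi_J\le\exp\{\theta\max v+J\theta\kappa(\theta)\}. \tag{14}
$$

This holds trivially at $\theta=0$ as well.

*Step 3: constructing attainable laws.* Let $\tilde R\ge0$ satisfy the equalities in (2), but not necessarily $\tilde R\le\rho$. Define

$$
R'(h)=\tilde R(h)\min_{k\le j}\frac{\rho(h_k)}{\tilde R(h_k)},
$$

with $R'(h)=0$ when $\tilde R(h)=0$. Then $R'(x_0)=p(x_0)$, $R'\le\rho$ and $\sum_xR'(hax)\le q(a\mid h)R'(h)$.

An attainable $R\ge R'$ can be built forward in time. If $R'(h)\le R(h)\le\rho(h)$, then

$$
\sum_xR'(hax)\le q(a\mid h)R(h)\le\sum_x\rho(hax),
$$

so values $R(hax)\in[R'(hax),\rho(hax)]$ with the required sum exist.

Apply this to the law $\tilde R$ with treatment distribution $q$, no failures, and covariate transitions $\tilde p(l'\mid l,a)\propto p(l'\mid l,a)e^{v(l')}$. Put $\xi(l,a)=\ell_v(l,a)-v(l)$ and $S_k=\sum_{i<k}\xi(L_i,A_i)$. Then

$$
\log\{\rho(H_k)/\tilde R(H_k)\}=S_k+v(L_0)-v(L_k).
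$$

Writing $\tilde E$ for expectation under $\tilde R$, we obtain

$$
\overline\psi_J\ge e^{-\max v}\,\tilde E\exp\Big(\min_{0\le k\le J}S_k\Big). \tag{15}
$$

*Step 4: matching the exponents.* We use the exponential change of measure from large deviation theory. The eigenvalue equation shows that

$$
q_\theta(a\mid l)=q(a\mid l)e^{\theta\{\xi(l,a)-\kappa\}}
$$

is a probability distribution. Under $(q_\theta,\tilde p)$, the pairs $(L_i,A_i)$ form an irreducible finite Markov chain. Hence $S_k/k\to d(\theta)$ almost surely, where $d(\theta)$ is the stationary mean of $\xi$. The function $d$ is continuous by Step 1. Also $d(0)=\kappa(0)$, because at $\theta=0$ we have $\sum_aq(a\mid l)\xi(l,a)=\kappa(0)$ for every $l$.

The expectation in (15) equals the expectation under $(q_\theta,\tilde p)$ of

$$
\exp\Big(J\theta\kappa-\theta S_J+\min_{0\le k\le J}S_k\Big).
$$

Since $J^{-1}\min_{k\le J}S_k\to\min\{0,d(\theta)\}$ almost surely, it follows that

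$$
\liminf_JJ^{-1}\log\overline\psi_J\ge\theta\kappa(\theta)-\theta d(\theta)+\min\{0,d(\theta)\}.
$$

Choose $\theta=0$ if $d(0)\ge0$, or $\theta=1$ if $d(1)\le0$. If neither holds, choose a zero of $d$ in $(0,1)$. In each case the last two terms cancel. Combined with (14), this proves (a).

If $\kappa(0)>0$, take $\theta=0$ in (15). Then $S_k\to\infty$ almost surely, so $\inf_kS_k$ is finite and $\tilde E\exp(\inf_kS_k)>0$. If $\kappa(0)<0$, continuity gives $\theta\kappa(\theta)<0$ for small $\theta>0$, and (14) applies. This proves (b).

For (c), take $R=\rho\gamma$ through time $J-1$. At the last step,

$$
q(a\mid h)R(h)\le\bar q^{\,J}\rho(h)\le\rho(ha\dagger),
$$

so all remaining probability can be assigned to failure. ∎

*Corollary 5.1.* Without covariates $v=0$, so (15) gives one inequality. Conversely, (2) implies $R(h)\le\rho(h_k)\prod_{k\le i<J}q(a_i)$ for every surviving history $h$ at $J$ and every $k\le J$. Minimizing over $k$ and summing over $h$ gives the other.

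Spitzer's identity [16] states that, for a random walk with independent and identically distributed steps and $|z|<1$,

$$
\sum_{J\ge0}z^JE\exp\Big(\min_{0\le k\le J}S_k\Big)=\exp\Big[\sum_{k\ge1}\frac{z^k}{k}E\,e^{\min(0,S_k)}\Big].
$$

Here $Ee^{\min(0,S_k)}=M_k$. Differentiating in $z$ and comparing coefficients gives the recursion. ∎
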